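# Gibbs Gradient Descent without Mixing: Sharp Rates and Particle Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs gradient descent (GGD) fits a parametric Gibbs distribution while $n$ Langevin particles track it. Its known guarantee, of order $1/T+1/n$ for the averaged squared gradient at time $T$, rests on a log-Sobolev constant that can be exponentially poor for multimodal models. We ask what remains when the particles never mix. Assuming instead that changing the parameter displaces mass at bounded speed, and that the particles start near equilibrium, we show that the worst-case rate is exactly $T^{-1/2}+\sqrt{p/n}$, where $p$ is the number of parameters. The second term comes from overfitting. It appears with an unbiased gradient estimator and with only two parameters, because the parameter path can permute the modes and so store its sampling errors in the particles. Refreshing the gradient less often and adding Gaussian noise to it lowers this term to $(p/n^2)^{1/3}$, beyond the reach of any step-size schedule for GGD. For likelihood objectives we recover the rate $1/T+p/n$, with neither mixing nor a start near equilibrium.

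## 1 Introduction

Training an energy-based model, maximizing a marginal likelihood and tuning a sampler for a reward are instances of the possibly non-convex problem

$$\min_{\theta\in\mathbb R^p}\ \ell(\theta):=\mathcal F(\pi_\theta)\ge 0,\qquad \pi_\theta=e^{-V(\cdot,\theta)}/Z_\theta\in\mathcal P(\mathbb R^d).\tag{1}$$

In each case $\nabla\ell(\theta)=\Gamma(\pi_\theta,\theta)$ for a map $\Gamma$ that can also be evaluated at empirical measures.

**Gibbs gradient descent (GGD).** The single-loop method of Marion et al. (2025), named GGD by Zekri, Korba and Boullé (2026), moves particles and parameter together:

$$\mathrm dX^i_t=-\nabla_xV(X^i_t,\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dB^i_t,\qquad \dot\theta_t=-\varepsilon_t\,\Gamma(\rho^{(n)}_t,\theta_t).\tag{2}$$

Here the $B^i$ are independent Brownian motions and $\rho_t^{(n)}=\frac1n\sum_{i=1}^n\delta_{X^i_t}$. In the infinite-particle flow, $\rho^{(n)}_t$ is replaced by the law $\rho_t$ of one particle. Performance is measured by

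$$\mathcal R_T:=\frac1T\int_0^T\mathbb E\|\nabla\ell(\theta_t)\|^2\,\mathrm dt .$$

Zekri et al. (2026) give the bound $\mathcal R_T\le C(1/T+1/n)$, where $C$ depends on a log-Sobolev constant of the visited distributions. For well-separated modes this says nothing until exponentially large times. Before then, each particle stays in its mode and is carried along as the model changes, so the same random assignment of particles to modes is used throughout training. This suggests a question.

*Does GGD still optimize when its particles are transported but never refreshed, or does the parameter overfit them?*

**Contributions.** We show that both happen, and determine the balance. No mixing constant enters our bounds, and the continuous-time bounds do not depend on $d$.

1) For families that displace mass at bounded speed, GGD started near equilibrium satisfies $\mathcal R_T\lesssim T^{-1/2}+\sqrt{p/n}$ (Theorem 3.2).
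2) This is sharp in $T$, $n$ and $p$, over all step-size schedules (Theorem 3.3).
3) For likelihood objectives, $\mathcal R_T\lesssim 1/T+p/n$ from any initialization of finite relative entropy (Theorem 3.4).
4) A noisy variant achieves $T^{-1/2}+(p/n^2)^{1/3}$ for general objectives (Theorem 4.1), and admits a fully discrete guarantee.

**Organization of the paper.** Section 2 reviews earlier work and states the assumptions. Section 3 contains the bounds for GGD, and Section 4 the noisy variant. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Related work

Existing rates for unweighted persistent samplers require the sampler to forget its past. They assume geometric ergodicity (De Bortoli et al., 2021), log-Sobolev-type inequalities (Marion et al., 2025; Caprio et al., 2025; Zekri et al., 2026), or convexity, dissipativity or joint contractivity (Akyıldız et al., 2025; Valsecchi Oliva et al., 2025; Zhang and Akyıldız, 2026). Importance weights make the infinite-particle gradient exact without mixing (Cuin et al., 2026). That work leaves its finite-particle theory open, since the targets depend on earlier particles. The same dependence is the main difficulty here.

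For a path of targets *fixed in advance*, Guo, Tao and Chen (2025) bound the error of annealed Langevin dynamics by the Wasserstein action of the path, without isoperimetry; see also Nitanda et al. (2026). Lemma B.2 is a version of their bound, and our infinite-particle theorem follows quickly from it. The auxiliary drift in that argument goes back to Vaikuntanathan and Jarzynski (2008). Our extension to paths chosen by the particles is close in spirit to fluctuation theorems with feedback (Kim and Qian, 2007). Stationarity guarantees without isoperimetry for a fixed target are due to Balasubramanian et al. (2022).

Reuse of a sample is the subject of adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016). Our lower bound makes GGD carry out a version of the boosting attack (Blum and Hardt, 2015) on its own particles. Section 4 uses the stability argument of Feldman and Steinke (2018). Zhou et al. (2020) use privacy to control gradients on a static data set.

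### 2.2 Regularity assumptions

We use the finite-observable form of Zekri et al. (2026),

$$\Gamma(\rho,\theta)=H_\theta\big(\langle\Phi^\theta,\rho\rangle\big),\qquad \Phi^\theta:\mathbb R^d\to\mathbb R^q .$$

Throughout, $V$, $\pi$, $\Phi$ and $H$ are jointly $C^\infty$. To exclude explosion, we assume that $-x\cdot\nabla_xV(x,\theta)/(1+\|x\|^2)$ is bounded above, locally uniformly in $\theta$. These conditions are only used qualitatively.

**Definition 2.1 (The class $\mathcal C(L)$).** *Let $L\ge1$. A problem belongs to $\mathcal C(L)$ if the following hold.*

*(i) (Transport.) There is a smooth $v=(v_1,\dots,v_p):\mathbb R^d\times\mathbb R^p\to\mathbb R^{d\times p}$ with $\|v\|\le L$ and $\partial_{\theta_j}\pi_\theta+\operatorname{div}_x(\pi_\theta v_j)=0$ for all $j$.*

*(ii) (Observables.) The maps $\Phi^\theta(x)$ and $H_\theta(z)$, the latter restricted to $\|z\|\le L$, are bounded by $L$ and are $L$-Lipschitz in each argument.*

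*(iii) (Initial loss.) $\ell\le L$ on the unit ball.*

Condition (i) replaces the log-Sobolev inequality. The algorithm never uses $v$. The condition holds when $\pi_\theta$ is the image of a fixed law under diffeomorphisms $M_\theta$ with $\|D_\theta M_\theta\|\le L$. It is preserved by finite mixtures with fixed weights, by averaging the fields with the posterior component probabilities. Thus it allows arbitrarily high barriers and heavy tails. It excludes transferring substantial weight across a high barrier. Without it there is no uniform rate (Remark C.1).

**Initialization.** Given $\theta_0$, the particles are i.i.d. with a law $\rho_0$ that may depend on $\theta_0$. In Sections 3.2 and 3.3, $\theta_0$ is uniform on the centered ball of radius $r\in(0,1]$. We write

$$\kappa:=\mathbb E\,\mathrm{KL}(\rho_0\,\|\,\pi_{\theta_0}),\qquad \kappa_r:=\kappa+\frac pn\log\frac1r .$$

A small $\kappa$ only requires the *initial* model to be easy to sample. Constants $C$ in upper bounds depend only on $L$.

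## 3 Analysis of Gibbs Gradient Descent without mixing

### 3.1 Infinite-particle case

Without mixing, errors made by the sampler need not be forgotten. Their total is controlled by $\int\|\dot\theta_t\|^2\mathrm dt$, which the decrease of the loss controls in turn.

**Theorem 3.1 (Ideal flow).** *Consider a problem in $\mathcal C(L)$, a deterministic $\theta_0$, and a constant step $0<\varepsilon\le1/(2L^3\sqrt T)$. Any solution of the infinite-particle flow satisfies*

$$\mathcal R_T\le\frac{2\ell(\theta_0)}{\varepsilon T}+2L^4\kappa .$$

### 3.2 Finite-particle case

With finitely many particles, $\theta_t$ depends on the sample used to evaluate the gradient at $\theta_t$. We show that this costs $O(p)$ units of entropy per unit of optimization time $\varepsilon t$, shared among the $n$ particles.

**Theorem 3.2 (Interacting system).** *Consider a problem in $\mathcal C(L)$ and a constant step $0<\varepsilon\le1/(2L^3\sqrt T)$. For every $n\ge1$,*

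$$\mathcal R_T\le C\Big(\frac1{\varepsilon T}+\frac{1+p\,\varepsilon T}{n}+\kappa_r\Big).$$

*In particular, if $\varepsilon T=\min\{\sqrt T/(2L^3),\sqrt{n/p}\}$ and $r\ge e^{-\sqrt{n/p}}$, then*

$$\mathcal R_T\le C\Big(\frac1{\sqrt T}+\sqrt{\frac pn}+\kappa\Big).$$

An exponentially small random perturbation of the initial parameter therefore suffices. Both exponents are half of those obtained under a log-Sobolev inequality, and neither can be improved.

**Theorem 3.3 (Lower bound).** *There are universal constants $L_0,C_0,c>0$ with the following property. Let $n,T\ge C_0$, $2\le p\le n/\log^2n$ and $r\in(0,1]$, and let $\varepsilon_t\ge0$ be any continuous schedule on $[0,T]$. There is a problem in $\mathcal C(L_0)$ with $H_\theta=\mathrm{Id}$ for which GGD, started with $\rho_0=\pi_{\theta_0}$, satisfies*

$$\mathbb P\Big(\inf_{t\le T}\|\nabla\ell(\theta_t)\|^2\ge c\Big(\frac1{\sqrt T}+\sqrt{\frac pn}\Big)\Big)\ge\frac12 .$$

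In this range, with $L\ge L_0$, $r=1$ and $\kappa=0$, the two theorems give

$$\inf_{(\varepsilon_t)}\ \sup_{\mathcal C(L)}\ \mathcal R_T\ \asymp\ \frac1{\sqrt T}+\sqrt{\frac pn}.$$

Since $H_\theta=\mathrm{Id}$, the estimator in Theorem 3.3 is unbiased on fresh samples and has variance $O(1/n)$. The larger error is caused by reuse.

**How two parameters overfit.** The state space of the hard example contains $k\asymp\sqrt{np}$ planes, each with two wells. In each plane, one well holds an excess fraction of order $n^{-1/2}$ of the particles. This excess pushes the parameter to one side of a point where the two wells would coincide. The wells move like the two square roots of a complex number, so the two sides lead to the same distribution with the wells exchanged. As a result, the fuller well usually ends at a prescribed position. The parameter forgets each decision, but the particles retain all of them. A bounded observable then combines the $k$ aligned excesses into an error of order $\sqrt{k/n}\asymp(p/n)^{1/4}$, which cancels the true gradient.

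### 3.3 Likelihood objectives

For maximum likelihood in energy-based models ($\varsigma=1$) and in latent-variable models ($\varsigma=-1$; Kuntz et al., 2023), the identity $\nabla_\theta\log\pi_\theta=\langle\nabla_\theta V,\pi_\theta\rangle-\nabla_\theta V$ gives

$$\Gamma(\rho,\theta)=\nabla\ell(\theta)+\varsigma\,\langle\nabla_\theta\log\pi_\theta,\rho\rangle .\tag{3}$$

By transport, $\nabla_\theta\pi_\theta$ is a divergence, so the last term is nearly blind to the weights of isolated modes. This removes both losses.

**Theorem 3.4 (Likelihood objectives).** *Consider a problem in $\mathcal C(L)$ satisfying (3), and a constant step $0<\varepsilon\le1/(2L^2)$. For all $n\ge1$ and $T>0$,*

$$\mathcal R_T\le C\Big(\frac1{\varepsilon T}+\frac{\varepsilon p}n+\frac{\kappa_r}T\Big).$$

The initial error is now divided by $T$. The theorem applies, for example, to fitting the centers of a Student-$t$ mixture with fixed weights, a family that satisfies no Poincaré inequality.

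## 4 Noisy GGD

The example behind Theorem 3.3 relies on the parameter reacting to very small sampling fluctuations. We can mask them with noise.

**Algorithm.** Fix an integer $K$, and set $t_j=jT/K$, $\eta=1/(6L^3)$ and $\sigma^2=1/(pK)$. The particles follow the first equation in (2). For $j=0,\dots,K-1$, draw an independent $N_j\sim\mathcal N(0,I_p)$ and set

$$g_j=\Gamma(\rho^{(n)}_{t_j},\theta_{t_j})+\sigma N_j,\qquad \dot\theta_t=-\frac{\eta K}{T}\,g_j\quad\text{on }(t_j,t_{j+1}).\tag{4}$$

**Theorem 4.1 (Noise reduces overfitting).** *Consider a problem in $\mathcal C(L)$, with $\|\theta_0\|\le1$, $T\ge1$ and $p\le n^2$. For $K=\lfloor\min\{\sqrt T,(n^2/p)^{1/3}\}\rfloor$, the scheme (4) satisfies*

$$\mathcal R_T\le C\Big(\frac1{\sqrt T}+\Big(\frac p{n^2}\Big)^{1/3}+\kappa\Big).$$

Reaching $\mathcal R_T\le\delta$ thus takes $O(\sqrt p\,\delta^{-3/2})$ particles, against order $p\,\delta^{-2}$ for GGD. Here $\theta_0$ may be deterministic.

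**Corollary 4.2 (Discrete time).** *Suppose also that $\rho_0=\pi_{\theta_0}$ and that $\nabla_xV$ is $\beta$-Lipschitz in $(x,\theta)$. If the particles follow the Euler scheme with a step $h\le1/\beta$ dividing $T/K$, Theorem 4.1 holds with $\kappa$ replaced by $\beta^2dhT$.*

## 5 Conclusion

For families that displace mass at bounded speed, GGD finds approximate stationary points in polynomial time however slowly its sampler mixes. In the worst case it pays a square root in both time and particle number. Likelihood objectives avoid both losses, and noise reduces the second for general objectives.

**Limitations.** The transport condition excludes learning the weights of isolated modes. The example for the particle term is artificial: its dimension grows with $n$, and its wells are very narrow. We do not know whether $\sqrt{p/n}$ remains sharp under uniform bounds on the derivatives of $V$, or whether the exponent in Theorem 4.1 is optimal. We report no experiments.

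# Appendix

## A Notations

Norms are Euclidean or operator norms. For $z=(x_1,\dots,x_n,\theta)$, set

$$G(z)=\Gamma\Big(\frac1n\sum_i\delta_{x_i},\theta\Big),\qquad S(z)=\frac1n\sum_i\nabla_\theta\log\pi_\theta(x_i),\qquad m(z)=\prod_i\pi_\theta(x_i).$$

Definition 2.1 gives $\|G\|\le L$, $\|D_{x_i}G\|\le L^2/n$ and $\|D_\theta G\|\le2L^2$. Let $Z_t=(X^1_t,\dots,X^n_t,\theta_t)$, and abbreviate $[f]:=\int_0^T\mathbb E\|f(Z_t)\|^2\mathrm dt$. For a constant step,

$$\frac{\mathrm d}{\mathrm dt}\ell(\theta_t)=-\varepsilon\,\nabla\ell\cdot G=-\frac\varepsilon2\big(\|\nabla\ell\|^2+\|G\|^2-\|G-\nabla\ell\|^2\big).$$

Since $\ell\ge0$, integration gives

$$[\nabla\ell]+[G]\le\frac{2\,\mathbb E\ell(\theta_0)}\varepsilon+[G-\nabla\ell].\tag{5}$$

The same holds for the infinite-particle flow, with $G=\Gamma(\rho_t,\theta_t)$. We will also use the Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$ for bounded $F$.

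## B Technical lemmas for proofs

**Lemma B.1.** *For a problem in $\mathcal C(L)$:*

*(a) $\|\Gamma(\rho,\theta)-\Gamma(\rho',\theta)\|^2\le2L^4\,\mathrm{KL}(\rho\|\rho')$.*

*(b) $\nabla\ell$ is $3L^3$-Lipschitz.*

*(c) If $\hat\rho$ is the empirical measure of $n$ independent draws from $\rho$, then*
$$\mathbb E\exp\Big(\frac n{8L^4}\|\Gamma(\hat\rho,\theta)-\Gamma(\rho,\theta)\|^2\Big)\le3 .$$

*Proof.* Part (a) is Pinsker's inequality.

For (b), test the continuity equation against $\Phi^\theta$ times a cutoff, and remove the cutoff. The map $\theta\mapsto\langle\Phi^\theta,\pi_\theta\rangle$ then has derivative $\langle D_\theta\Phi+D_x\Phi\,v,\pi_\theta\rangle$, of norm at most $L+L^2$. Compose with $H$.

For (c), let $Y=\|\langle\Phi^\theta,\hat\rho-\rho\rangle\|$ and $U=(Y-\mathbb EY)_+$. We have $\mathbb EY\le L/\sqrt n$. McDiarmid's inequality gives $\mathbb P(U>u)\le e^{-nu^2/(2L^2)}$, hence $\mathbb Ee^{nU^2/(4L^2)}\le2$. As $Y^2\le2L^2/n+2U^2$, we get $\mathbb Ee^{nY^2/(8L^2)}\le2e^{1/4}<3$. Finally, $H_\theta$ is $L$-Lipschitz. □

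**Lemma B.2 (Deterministic paths; after Guo et al., 2025).** *Let $\theta_t$ be a deterministic, continuous, piecewise $C^1$ path, and let $q_t$ be the law of a Langevin particle driven by it. Then*

$$\mathrm{KL}(q_t\|\pi_{\theta_t})\le\mathrm{KL}(q_0\|\pi_{\theta_0})+\frac{L^2}4\int_0^t\|\dot\theta_s\|^2\mathrm ds .$$

*Proof.* Let $Y_0\sim\pi_{\theta_0}$ and

$$\mathrm dY_t=\big(-\nabla_xV(Y_t,\theta_t)+v(Y_t,\theta_t)\dot\theta_t\big)\mathrm dt+\sqrt2\,\mathrm dB_t .\tag{6}$$

The curve $\pi_{\theta_t}$ solves the Fokker–Planck equation of (6). For constant nondegenerate diffusion and a locally bounded drift $b$ with $x\cdot b\le C(1+\|x\|^2)$, the probability solution is unique (Bogachev et al., 2015, Section 9.4). Hence $Y_t\sim\pi_{\theta_t}$. The two drifts differ by at most $L\|\dot\theta_t\|$, so Girsanov's theorem and data processing conclude. □

**Lemma B.3 (Comparison).** *Let $\mathrm dZ=b(Z)\mathrm dt+\sqrt2(\mathrm dB,0)$ be a nonexplosive diffusion in $z=(x,\theta)$. Suppose that $b$, $c$ and $m>0$ are smooth and that $\Delta_xm-\operatorname{div}(mb)+cm=0$. Then for all Borel $f\ge0$,*

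$$\int m(z)\,\mathbb E_z\Big[e^{\int_0^tc(Z_s)\mathrm ds}f(Z_t)\Big]\mathrm dz\le\int mf\,\mathrm dz .$$

*Proof.* It suffices to treat nonnegative $f\in C_c^\infty$. Let $U$ be an open ball containing its support. Add an independent noise $\sqrt{2\delta}\,\mathrm dB'$ to $\theta$, and kill the process on leaving $U$. The corresponding Feynman–Kac expectation $u(t,z)$ is smooth up to the boundary and solves

$$\partial_tu=(\Delta_x+\delta\Delta_\theta+b\cdot\nabla+c)u,\qquad u|_{\partial U}=0,\qquad u(0,\cdot)=f .$$

Since $u\ge0$, its derivative along the outer normal $\nu=(\nu_x,\nu_\theta)$ is nonpositive. Green's formula gives

$$\frac{\mathrm d}{\mathrm dt}\int_Umu=\delta\int_Uu\,\Delta_\theta m+\int_{\partial U}m\,(\|\nu_x\|^2+\delta\|\nu_\theta\|^2)\,\partial_\nu u\le\delta C_U\int_Umu .$$

Thus $\int_Umu(t,\cdot)\le e^{\delta C_Ut}\int mf$. On the event that $Z$ stays in $U$ during $[0,t]$, the perturbed paths converge uniformly to $Z$ as $\delta\to0$, by Grönwall's inequality. Apply Fatou's lemma, and then let $U$ increase to the whole space. □

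The next lemma replaces Lemma B.2 when the particles choose the path.

**Lemma B.4 (Entropy inequality with feedback).** *Consider (2) with constant step $\varepsilon$. For a smooth bounded $w:\mathbb R^{nd+p}\to\mathbb R^p$, put*

$$c_w=-nS\cdot(w+\varepsilon G)+\sum_{i=1}^n\operatorname{Tr}\big(D_{x_i}w\;v(x_i,\theta)\big)-\varepsilon\operatorname{div}_\theta G ,$$

*and suppose that $c_w$ is bounded. Let $F$ be bounded and measurable, with $\int e^{F(\cdot,\theta)}\mathrm d\pi_\theta^{\otimes n}\le1$ for every $\theta$. Then for $t\le T$,*

$$\frac1n\,\mathbb E\Big[F(Z_t)+\int_0^tc_w(Z_s)\mathrm ds\Big]\le\kappa_r+\frac{Lp\,\varepsilon T}n+\frac{L^2}4[w].$$

*Proof.* Let $P$ be the law of (2) on $[0,t]$. Define $Q$ by adding $v(X^i,\theta)w(Z)$ to the drift of each particle and drawing the initial particles from $\pi_{\theta_0}^{\otimes n}$. The law of $\theta_0$ and the equation for $\theta$ are unchanged. The added drift is bounded, so Girsanov's theorem gives

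$$\mathrm{KL}(P\|Q)\le n\kappa+nL^2[w]/4 .$$

Let $b$ be the drift under $Q$. Its Langevin part cancels $\Delta_xm$, and the continuity equation yields

$$\Delta_xm-\operatorname{div}(mb)=-\sum_i\operatorname{div}_{x_i}\big(m\,v(x_i,\theta)w\big)+\varepsilon\operatorname{div}_\theta(mG)=-c_wm .$$

Write $\mathsf B_r$ for the centered ball of radius $r$ in $\mathbb R^p$. Under $Q$, the initial density is at most $m/|\mathsf B_r|$, and $\theta_t\in\mathsf B_{1+L\varepsilon T}$. Apply Lemma B.3 with $f=e^F\mathbf 1\{\theta\in\mathsf B_{1+L\varepsilon T}\}$:

$$\mathbb E_Q\,e^{F(Z_t)+\int_0^tc_w}\le\Big(\frac{1+L\varepsilon T}r\Big)^p .$$

The Donsker–Varadhan inequality concludes. □

## C Proofs of the GGD convergence results

### C.1 Proof of Theorem 3.1: infinite-particle case

The parameter path is deterministic. Lemmas B.1(a) and B.2 give

$$[G-\nabla\ell]\le2L^4\kappa T+\tfrac12L^6\varepsilon^2T\,[G].$$

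Insert this in (5). The last term is absorbed by the left-hand side. □

### C.2 Proof of Theorem 3.2: finite-particle case

Apply Lemma B.4 with $w=-\varepsilon G$. The term containing $S$ vanishes. The remaining terms are traces of $p\times p$ matrices, so

$$|c_w|\le\varepsilon p(L^3+2L^2)\le3L^3\varepsilon p .\tag{7}$$

By Lemma B.1(c), we may take $F=n\|G-\nabla\ell\|^2/(8L^4)-\log3$. For every $t\le T$ we obtain

$$\mathbb E\|G(Z_t)-\nabla\ell(\theta_t)\|^2\le C\Big(\kappa_r+\frac{1+p\varepsilon T}n\Big)+2L^6\varepsilon^2[G].$$

Integrate over $[0,T]$ and insert in (5). Since $2L^6\varepsilon^2T\le1/2$, the last term is absorbed. Dividing by $T$ proves the first bound, and the second follows by substitution. □

### C.3 Proof of Theorem 3.3: lower bound

It suffices to obtain $c/\sqrt T$ when $n\ge pT$, and $c\sqrt{p/n}$ otherwise. In both examples the first $p$ coordinates of $\pi_\theta$ have mean $\theta$, so every $\ell$ has the form (1). Write $\theta=(a,b)\in\mathbb R\times\mathbb R^{p-1}$. Constants $C$ in this section are universal.

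#### C.3.1 The time term

Let $n\ge T$, $\gamma=T^{-1/4}/4$ and $R=1+8\gamma\sqrt T$. Since $\gamma(R+1)\le1$, there is a smooth $f$ with $0\le f\le2$, $|f'|\le\gamma$, $|f''|\le C$ and $f'=-\gamma$ on $[-R,R]$. Take $d=p$ and

$$V(x,\theta)=\frac{\|x-\theta\|^2}{2T},\qquad\ell(\theta)=f(a),\qquad\Phi^\theta(x)=\Big(f'(a)-\sin\frac{x_1-a}{\sqrt T}\Big)e_1 .$$

With $v=I_p$, this problem lies in $\mathcal C(L_0)$ for a universal $L_0$.

By linearity, $(X^i_{t,1}-a_t)/\sqrt T=U^i_t-y_t$. Here the $U^i$ are independent stationary Ornstein–Uhlenbeck processes with variance $1$ and relaxation time $T$, and

$$\dot y=-\frac yT+\frac{\dot a}{\sqrt T},\quad y_0=0,\qquad\dot a=\varepsilon_t\big(-f'(a)+\mathsf s_t\cos y-\mathsf c_t\sin y\big),$$

where $\mathsf s_t=\frac1n\sum_i\sin U^i_t$ and $\mathsf c_t=\frac1n\sum_i\cos U_t^i$. After rescaling time to $[0,1]$, Itô's formula, independence and Doob's inequality give

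$$\mathbb E\sup_{t\le T}\big(\mathsf s_t^2+(\mathsf c_t-e^{-1/2})^2\big)\le C/n .$$

Hence $|\mathsf s_t|\le\gamma/2$ and $\mathsf c_t\ge1/2$ for all $t\le T$, except with probability $C/(n\gamma^2)\le C/\sqrt T$.

Work on this event. Since $\sin4\gamma\ge3\gamma$, we have $\dot y<0$ at $y=4\gamma$ and $\dot y>0$ at $y=-4\gamma$. So $|y_t|\le4\gamma$, and

$$|a_t-a_0|=\sqrt T\,\Big|y_t+\frac1T\int_0^ty_s\mathrm ds\Big|\le8\gamma\sqrt T .$$

Thus $|a_t|\le R$, and $\|\nabla\ell(\theta_t)\|^2=\gamma^2=1/(16\sqrt T)$ on $[0,T]$. The same argument applies to the infinite-particle flow.

**Remark C.1.** Replace $x-\theta$ by $x-\sqrt T\theta$ in $V$ and $\Phi$, and take $\gamma=1/4$, $R=3$. Then $\dot y=-y/T+\dot a$, and the gradient has norm $1/4$ on $[0,T]$ with probability at least $1-C/n$. Of the conditions in Definition 2.1, only the bound on $v$ fails.

#### C.3.2 The particle term

**Step 1: construction.** Set

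$$J=\Big\lceil\sqrt{\tfrac n{p-1}}\Big\rceil,\qquad k=J(p-1),\qquad\gamma=\frac1{40}\sqrt{\frac kn},\qquad\eta=\frac\gamma{\sqrt p}.$$

Then $\sqrt{n(p-1)}\le k\le2n/\log n$ and $J\gamma^2\le1$. In particular, $\gamma^2\ge c\sqrt{p/n}$ and $\gamma^{-2}\ge800\log n$. Put

$$a_*=1+1/\gamma,\qquad a^*=a_*+(5J+2)\gamma,\qquad u=(a-a_*)/\gamma .$$

Fix the following smooth functions, with universal bounds on their values and derivatives:

- $\phi:\mathbb R\to[-1,1]$ is odd, positive on $(0,\infty)$, and equal to $1$ on $[1,\infty)$;
- $\chi:\mathbb R\to[0,1]$ is nonzero and supported in $(-3,-2)$;
- $\lambda$ increases from $0$ to $1$ on $[a^*,a^*+1]$ and is constant on either side;
- $\iota$ is odd, with $\iota(y)=y$ on $[-1,1]$.

For each index $\alpha=(j,l)$, with $1\le j\le J$ and $1\le l\le p-1$, define the complex numbers

$$\zeta_\alpha=-\phi(u-5j)+\mathrm i\big(1-\phi(u-5j)^2\big)\tanh b_l,\qquad\omega_\alpha=e^{1-1/|\zeta_\alpha|}\sqrt{\zeta_\alpha/|\zeta_\alpha|}.$$

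We have $\zeta_\alpha=1$ for $u\le5j-1$ and $\zeta_\alpha=-1$ for $u\ge5j+1$. It vanishes only when $u=5j$ and $b_l=0$, and there we set $\omega_\alpha=0$. The root $\omega_\alpha$ is defined up to sign.

The state space is $\mathbb R^p\times\mathbb C^k\times\mathbb R$, with coordinates $(x_0,(x_\alpha)_\alpha,y)$. For a label $\xi\in\{\pm1\}^k$ and a width $\tau>0$, let

$$M(\theta,\xi)=\Big(\theta,\ (\eta\,\xi_\alpha\omega_\alpha)_\alpha,\ \lambda(a)\sin\Big(k^{-1/2}\sum_\alpha\xi_\alpha\operatorname{Im}\omega_\alpha\Big)\Big),\qquad\pi_\theta=2^{-k}\sum_\xi\mathcal N\big(M(\theta,\xi),\tau^2I\big).$$

Changing the sign of a root only permutes the labels, so $\pi_\theta$ is well defined. Let $V=-\log\pi_\theta$, and let $v(x,\theta)$ be the average of $D_\theta M(\theta,\xi)$ under the posterior of $\xi$ given $x$. This field solves the continuity equation. Both $\pi$ and $v$ are smooth, including where $\zeta_\alpha=0$, because $\omega_\alpha$ and all its derivatives vanish to infinite order there.

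At any $\theta$, at most $p-1$ roots are varying, one for each $l$. None varies on the support of $\lambda$. Therefore $\|v\|\le\max_\xi\|D_\theta M\|\le C(1+\eta\sqrt p/\gamma)\le C$.

Let $\ell(\theta)=f(a)+\psi(\|b\|^2/2)$. Here $\psi$ is smooth, nondecreasing, equal to the identity on $[0,2]$ and constant beyond $3$. The function $f$ is smooth and nonnegative, with $f'=-\gamma$ on $[-2,a^*+2]$. Since $\gamma a^*\le C$, we can take $f,f',f''$ universally bounded. Finally, set

$$\Phi^\theta(x)=\nabla\ell(\theta)+\Big(\iota(y),\ \Big(-\eta\sum_j\chi(u-5j)\,\phi(\operatorname{Re}x_{j,l}/\eta)\Big)_l\Big).$$

The added term has mean zero under $\pi_\theta$, by the symmetry $\xi\mapsto-\xi$. At most one $j$ contributes, and $\eta\sqrt p/\gamma=1$, so $\Phi$ and its first derivatives are universally bounded. The problem thus belongs to $\mathcal C(L_0)$, with $L_0$ independent of $n,p,\tau$.

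**Step 2: the dynamics at zero width.** Draw independent uniform labels $\xi^1,\dots,\xi^n$, and put $\bar\xi_\alpha=\frac1n\sum_i\xi^i_\alpha$. Suppose for now that particle $i$ sits exactly at $M(\theta_t,\xi^i)$, where each root is continued along the path from its initial value $1$. In the time variable $\int_0^t\varepsilon_s\mathrm ds$, which we extend to $[0,\infty)$, and as long as $a\le a^*$,

$$a'=\gamma,\qquad b_l'=-b_l+\eta\sum_j\chi(u-5j)\,\bar\xi_{j,l}.$$

The forcing of $b$ has norm at most $\gamma$, so $\|b\|\le1$ throughout. Let $A=\int\chi(s)e^s\mathrm ds$. When $u=5j$, we have $b_l=A\eta(\bar\xi_\alpha+R_\alpha)$, where

$$R_\alpha=\sum_{j'<j}e^{-5(j-j')}\bar\xi_{j',l}+\frac{b_{0,l}}{A\eta}\,e^{-(a_*-a_0)/\gamma-5j}.\tag{8}$$

This value of $b_l$ is almost surely nonzero, because $\theta_0$ has a density. Call its sign $s_\alpha$. The curve $\zeta_\alpha$ goes from $1$ to $-1$ and crosses the imaginary axis once, on the side $s_\alpha$. So it avoids $0$, and $\omega_\alpha$ ends at $\mathrm is_\alpha$. From then on,

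$$a'=\gamma-\lambda(a)\,\Xi,\qquad\Xi:=\frac1n\sum_i\sin\Big(k^{-1/2}\sum_\alpha s_\alpha\xi^i_\alpha\Big),$$

while $a\le a^*+2$. If $\Xi>\gamma$, then $a$ remains in $[-1,a^*+1]$ forever.

**Step 3: $\mathbb P(\Xi>\gamma)\to1$ as $n\to\infty$, uniformly in $p$ and $r$.** Let $N=\sum_\alpha|\bar\xi_\alpha|$. Second and fourth moments give $(3n)^{-1/2}\le\mathbb E|\bar\xi_\alpha|\le n^{-1/2}$, and $\operatorname{Var}N\le k/n$. Hence, except with probability $C/k$,

$$\frac k{2\sqrt n}\le N\le\frac{2k}{\sqrt n}.\tag{9}$$

Assume (9), so that $N\ge1/2$. The last term in (8) has size at most $e^{-1/\gamma^2}/(A\eta)\le Cn^{-799}$. For large $n$ it follows that

$$\sum_\alpha|R_\alpha|\le\frac N{e^5-1}+\frac1n\le\frac N{50}.$$

Let $\mu_\alpha=s_\alpha\bar\xi_\alpha$. Then $|\mu_\alpha|=|\bar\xi_\alpha|$ and $\mu_\alpha\ge-|R_\alpha|$. The negative parts of the $\mu_\alpha$ therefore sum to at most $N/50$, and the positive parts to at least $49N/50$.

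Condition on $\theta_0$ and all the $\bar\xi_\alpha$. This fixes the signs $s_\alpha$. The columns $(\xi^i_\alpha)_{i\le n}$ remain independent, and each is exchangeable with a fixed sum. With $\vartheta=k^{-1/2}$, we have $\Xi=\operatorname{Im}W$, where

$$W=\frac1n\sum_i\prod_\alpha\big(\cos\vartheta+\mathrm i\,s_\alpha\xi^i_\alpha\sin\vartheta\big).$$

The conditional mean of $W$ is $\prod_\alpha(\cos\vartheta+\mathrm i\mu_\alpha\sin\vartheta)$. Its modulus is at least $\cos^k\vartheta\ge1/2$, and its argument is $\varphi=\sum_\alpha\arctan(\mu_\alpha\tan\vartheta)$. Using $z/2\le\arctan z\le z$ on $[0,1]$, we get

$$0.47\,N\tan\vartheta\le\varphi\le N\tan\vartheta,\qquad\text{hence}\qquad\tfrac15\sqrt{k/n}\le\varphi\le4\sqrt{k/n}.$$

For large $n$ we have $\varphi\le\pi/2$. The conditional mean of $\Xi$ is then at least $\varphi/4\ge2\gamma$.

To bound the variance, reveal the columns one at a time. Each increment of the Doob martingale of $W$ has the form $n^{-1}\sin\vartheta\sum_iz_i(\xi^i_\alpha-\bar\xi_\alpha)$, where the $z_i$ depend only on earlier columns and $|z_i|\le1$. The conditional covariance of a column is

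$$\frac n{n-1}(1-\bar\xi_\alpha^2)\Big(I-\frac1n\mathbf 1\mathbf 1^\top\Big).$$

So each increment has second moment at most $\vartheta^2/(n-1)$, and the conditional variance of $\Xi$ is at most $1/(n-1)$. Chebyshev's inequality gives $\mathbb P(\Xi\le\gamma)\le C/k\le C/\sqrt n$.

**Step 4: positive width.** Start the true system at $X^i_0=M(\theta_0,\xi^i)+\tau N^i$, with independent standard Gaussians $N^i$. Given $\theta_0$, these are independent draws from $\pi_{\theta_0}$. Use the same random variables and Brownian motions for all $\tau$.

Fix $\theta_0$ and labels for which $\Xi>\gamma$ and the path $\bar\theta_t$ of Step 2 avoids all zeros of the $\zeta_\alpha$. By compactness of $[0,T]$, there is $\delta>0$ such that, within distance $\delta$ of each $\bar\theta_t$, the continued roots are smooth and distinct centers are at least $4\delta$ apart. Using these roots, let $D^i_t=X^i_t-M(\theta_t,\xi^i)$. Stop when $\|\theta_t-\bar\theta_t\|$ or some $\|D^i_t\|$ reaches $\delta$.

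Before that time, each label other than $\xi^i$ has posterior weight at most $e^{-4\delta^2/\tau^2}$ at $X_t^i$. Hence

$$\mathrm dD^i_t=-\tau^{-2}D^i_t\,\mathrm dt+E^i_t\,\mathrm dt+\sqrt2\,\mathrm dB^i_t,$$

with $E^i_t$ bounded uniformly in $\tau\le1$. It follows that

$$\|D^i_t\|\le\tau\|N^i\|+O(\tau^2)+\sqrt2\,\Big\|\int_0^te^{-(t-s)/\tau^2}\mathrm dB^i_s\Big\| .$$

By integration by parts and uniform continuity of $B^i$, the right-hand side tends to $0$ uniformly on $[0,T]$, almost surely.

Since $\Phi$ is Lipschitz, $\theta_t$ solves the zero-width equation up to an error $L_0\varepsilon_t\max_i\|D^i_t\|$. The vector field of that equation is Lipschitz on the balls under consideration. By Grönwall's inequality, stopping does not occur before $T$ for small $\tau$, and $\sup_{t\le T}\|\theta_t-\bar\theta_t\|\to0$ almost surely.

For large $n$, Step 3 gives $\mathbb P(\Xi>\gamma)\ge3/4$. We can therefore fix $\tau>0$ so that, with probability at least $1/2$, $a_t\in[-2,a^*+2]$ for all $t\le T$. On this event, $\|\nabla\ell(\theta_t)\|^2\ge\gamma^2\ge c\sqrt{p/n}$ on $[0,T]$. □

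### C.4 Proof of Theorem 3.4: likelihood objectives

By (3), $\varsigma S=G-\nabla\ell$. So $S$ is bounded and $\|D_{x_i}S\|\le L^2/n$. We apply Lemma B.4 twice, with $F=0$ and $t=T$.

**Bounding the update.** Take $w=-S/L^2$. By Young's inequality,

$$\frac{c_w}n\ge\frac{\|S\|^2}{L^2}-\varepsilon S\cdot G-\frac{Cp}n\ge\frac{3\|S\|^2}{4L^2}-L^2\varepsilon^2\|G\|^2-\frac{Cp}n .$$

Since $L^2[w]/4=[S]/(4L^2)$, the lemma gives $[S]\le2L^4\varepsilon^2[G]+C(\kappa_r+pT/n)$. As $2L^4\varepsilon^2\le1/2$, inequality (5) implies

$$[G]\le C\big(1/\varepsilon+\kappa_r+pT/n\big).\tag{10}$$

**Bounding the gradient.** Take $w=-\varepsilon G+\varsigma\nabla\ell/L^2$. The added term does not depend on the particles, so the trace terms still obey (7). Thus

$$\frac{c_w}n\ge\frac{\|\nabla\ell\|^2-G\cdot\nabla\ell}{L^2}-\frac{3L^3\varepsilon p}n,\qquad\frac{L^2}4[w]\le\frac{L^2\varepsilon^2}2[G]+\frac{[\nabla\ell]}{2L^2}.$$

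Moreover, $\mathbb E\int_0^TG\cdot\nabla\ell\,\mathrm dt=\mathbb E(\ell(\theta_0)-\ell(\theta_T))/\varepsilon\le L/\varepsilon$. The lemma yields

$$[\nabla\ell]\le C\big(1/\varepsilon+\kappa_r+\varepsilon pT/n+\varepsilon^2[G]\big).$$

Insert (10) and divide by $T$. □

## D Proofs for noisy GGD

### D.1 Proof of Theorem 4.1

By conditioning, we may assume that $\theta_0$ is deterministic. Let $\Omega_i=(X^i_0,B^i)$, $g=(g_0,\dots,g_{K-1})$ and $G_j=G(Z_{t_j})$. The vector $g$ determines the parameter path. The position $X^i_{t_j}$ is a function of $(g_0,\dots,g_{j-1},\Omega_i)$ alone. Let $q^g_j$ be the law at time $t_j$ of an independent particle driven by the path that $g$ determines.

**Information about the particles.** Given $\Omega=(\Omega_i)_i$ and $g_0,\dots,g_{j-1}$, the vector $g_j$ has law $\mathcal N(G_j,\sigma^2I_p)$. With the earlier $g$'s held fixed, replacing one $\Omega_i$ moves $G_j$ by at most $2L^2/n$. By the chain rule, the two conditional laws of $g$ are within relative entropy $2KL^4/(n^2\sigma^2)$. By convexity, the same quantity bounds the conditional mutual information $I(\Omega_i;g\mid\Omega_{-i})$. Since the $\Omega_i$ are independent,

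$$I(\Omega;g)\le\sum_iI(\Omega_i;g\mid\Omega_{-i})\le\frac{2KL^4}{n\sigma^2}.$$

Under the product of the laws of $\Omega$ and $g$, the particles at time $t_j$ are i.i.d. with law $q_j^g$, conditionally on $g$. Lemma B.1(c) and the Donsker–Varadhan inequality give

$$\mathbb E\|G_j-\Gamma(q^g_j,\theta_{t_j})\|^2\le\frac{8L^4}n\Big(\frac{2KL^4}{n\sigma^2}+\log3\Big)\le\frac CK.\tag{11}$$

The last step uses $\sigma^2=1/(pK)$ and $pK^3\le n^2$.

**Lag of the sampler.** Let $\Sigma=\sum_j\mathbb E\|g_j\|^2$, so that $\mathbb E\int_0^T\|\dot\theta_t\|^2\mathrm dt=\eta^2K\Sigma/T$. Apply Lemmas B.1(a) and B.2 for each fixed $g$. Since $K^2\le T$,

$$2\sum_j\mathbb E\|\Gamma(q_j^g,\theta_{t_j})-\nabla\ell(\theta_{t_j})\|^2\le4L^4K\kappa+\frac{L^6\eta^2K^2}T\Sigma\le4L^4K\kappa+\frac\Sigma{36}.\tag{12}$$

**Evolution of the loss.** Lemma B.1(b) and $3L^3\eta=1/2$ give

$$\ell(\theta_{t_{j+1}})\le\ell(\theta_{t_j})-\frac\eta2\|\nabla\ell(\theta_{t_j})\|^2-\frac\eta4\|g_j\|^2+\frac\eta2\|g_j-\nabla\ell(\theta_{t_j})\|^2 .$$

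The last squared norm has expectation $\mathbb E\|G_j-\nabla\ell(\theta_{t_j})\|^2+1/K$. Summing and using (11) and (12),

$$\sum_j\mathbb E\|\nabla\ell(\theta_{t_j})\|^2+\Big(\frac12-\frac1{36}\Big)\Sigma\le C(1+K\kappa).$$

On $[t_j,t_{j+1}]$ we have $\|\nabla\ell(\theta_t)\|\le\|\nabla\ell(\theta_{t_j})\|+\|g_j\|/2$. Hence $\mathcal R_T\le C(1/K+\kappa)$, which is the claim. □

### D.2 Proof of Corollary 4.2

Only (12) changes. Fix $g$, let $Y$ solve (6), and let $t_-$ be the last grid time before $t$. We have $Y_t\sim\pi_{\theta_t}$, and integration by parts gives $\mathbb E\|\nabla_xV(Y_t,\theta_t)\|^2\le\beta d$. Since $\beta h\le1$ and $\dot\theta$ is constant on each grid interval,

$$\mathbb E\|Y_t-Y_{t_-}\|^2\le9dh+3h^2L^2\|\dot\theta_t\|^2 .$$

The drift of $Y$ therefore differs from the Euler drift $-\nabla_xV(Y_{t_-},\theta_{t_-})$ by at most $10L^2\|\dot\theta_t\|^2+18\beta^2dh$ in mean square. Girsanov's theorem, with localization, and data processing give

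$$\mathrm{KL}(\pi_{\theta_{t_j}}\|\,q^g_j)\le\frac{10L^2}4\int_0^T\|\dot\theta_t\|^2\mathrm dt+5\beta^2dhT .$$

Thus (12) holds with $5\beta^2dhT$ in place of $\kappa$ and $10/36$ in place of $1/36$. Since $10/36<1/2$, the rest of the proof is unchanged. □
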